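# Entropy Power of the Posterior under Non-Gaussian Noise: Monotonicity and a Gaussian Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several agents observe a Gaussian source in independent Gaussian noise, the precisions add. This paper shows what remains of that rule when the source and the additive noises are any independent random variables with finite variance and finite differential entropy. Precision is then measured by the reciprocal of the posterior entropy power. The main result is that this precision is fractionally superadditive, in the form of a comparison with a single Gaussian model. For identically distributed noises, the $M$-th agent raises the precision by at least a number $J_M$ that does not depend on the source. These numbers increase from the reciprocal entropy power of the noise to its Fisher information, strictly unless the noise is Gaussian. This is a counterpart, for posteriors, of the monotonicity of entropy in the central limit theorem. It implies that, among location families with finite variance and entropy, the Gaussian ones alone have the smallest minimax prediction risk in relative entropy, at every sample size. Extensions are given to continuous natural exponential families and to vectors, under corresponding finiteness conditions.

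## I. Introduction and Motivation

The uncertainty left in a signal after it has been observed is the starting point of estimation, prediction and remote source coding. We study it in the model

$$Y_i=X+W_i,\qquad i=1,\dots,M,\tag{1}$$

where $X,W_1,\dots,W_M$ are independent and each has finite variance and finite differential entropy. These assumptions are part of (1) throughout.

Three measures of this uncertainty are the conditional entropy power, the geometric mean $V(X|Y)=\exp\mathsf E\log\mathsf{Var}(X|Y)$ of the conditional variance, and the minimum mean-square error. They are ordered:

$$N(X|Y)\le V(X|Y)\le \mathsf{mmse}(X|Y).\tag{2}$$

For one observation in Gaussian noise, Atalik, Köse and Gastpar [1] proved that

$$h(\mathsf E[X|Y])=h(Y)+\log\frac{V(X|Y)}{\sigma_W^2}.$$

The first inequality in (2) then becomes their bound $h(\mathsf E[X|Y])\ge 2h(X)-h(Y)$. They handle $M$ agents by passing to the average $Y(M)$ of the observations.

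Both steps depend on the noise being Gaussian. In general the average is not sufficient, and the conditional mean need not have a density. For instance, if $X$ is uniform on $[0,1]$ and $W$ is uniform on $[0,3]$, then $\mathsf E[X|Y]=1/2$ whenever $1\le Y\le3$. We therefore ask how $N$ and $V$ depend on the set of agents when no such reduction exists.

Our approach replaces the posterior mean by the posterior quantile of the true signal, expressed on the Gaussian scale. This quantity is monotone in the signal for every noise law.

### A. Contributions

- We show that $1/N$ and $1/V$ are fractionally superadditive in model (1), with the source counted as one of the agents (Theorem 1).
- For i.i.d. noises, we prove
$$\frac1{N(X|Y^M)}-\frac1{N(X|Y^{M-1})}\ge J_M,\qquad \frac1{N(W)}=J_1\le J_2\le\cdots\longrightarrow J(W),$$
with strict increase unless $W$ is Gaussian (Theorem 2).
- We deduce that predicting observation $n+1$ of a location family has minimax risk at least $\frac12\log(1+1/n)$. For noise with finite variance and entropy, equality holds only in the Gaussian case (Theorem 3).
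- We prove an entropy power inequality for natural exponential families with densities, under corresponding finiteness conditions (Theorem 4).
- We extend the entropy power inequalities to vectors (Theorem 5). For equivariant predictors, we extend the prediction bound to models such as regression with unknown noise scale (Theorem 6).

### B. Related Work

For sums, the entropy power inequality (EPI) [2], [3] shows that the entropy of a normalized i.i.d. sum does not decrease when the number of terms is doubled. Monotonicity at every step was proved by Artstein, Ball, Barthe and Naor [4]. Madiman and Barron [5] obtained the fractional version, and shorter proofs appear in [6], [7].

For posteriors, the conditional EPI gives superadditivity of $1/N$ over *disjoint* groups of agents. This yields the increment $J_1$ and the inequality $J_{kM}\ge J_M$. Comparing $M$ with $M+1$ requires overlapping groups.

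The closest earlier result is due to Kagan, Yu, Barron and Madiman [8]. They treated overlapping groups for the last quantity in (2), and showed that $M$ times the variance of the Pitman estimator is nonincreasing. To our knowledge, the corresponding statements for $N$ and $V$ are new.

The large-sample limits are classical: see Port and Stone [9] for the variance, and Clarke and Barron [10] for the entropy in regular models. Rissanen [11] gave an asymptotic lower bound on cumulative prediction risk. Liang and Barron [12] identified the minimax predictor for location families.

Our tools are the one-dimensional transport inequality of Talagrand [13] in the symmetric form of Fathi [14], the Hoeffding decomposition [15], and the Rosenblatt transform [16]. Rioul [17] gave a different transport proof of the EPI.

### C. Outline

- Section II proves the Gaussian comparison.
- Section III treats i.i.d. noise and recovers the inequalities for sums.
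- Section IV gives applications.
- Sections V and VI treat exponential families and vectors.

### D. Notation

Logarithms are natural. We write $N(X)=e^{2h(X)}/(2\pi e)$ and $N(X|Y)=e^{2h(X|Y)}/(2\pi e)$. The Fisher information is $J(W)$, taken to be $\infty$ if the density is not absolutely continuous. The standard normal density and distribution function are $\phi$ and $\Phi$.

We put $[M]=\{1,\dots,M\}$, $Y_S=(Y_i)_{i\in S}$, $Y^M=Y_{[M]}$ and $Y_{-i}=Y_{[M]\setminus\{i\}}$. All random elements take values in standard Borel spaces.

Suppose that the conditional distribution function $F(\cdot|A)$ of a real variable $X$ is almost surely continuous. The *normal score* of $X$ given $A$ is

$$\mathsf Z(X|A)=\Phi^{-1}\big(F(X|A)\big).$$

It is standard normal and independent of $A$. Given $A$, the variables $X$ and $\mathsf Z(X|A)$ are almost surely nondecreasing functions of each other.

To treat the source and the noises alike, put $W_0=-X$ and $\Omega=\{0,\dots,M\}$. For nonempty $S\subseteq\Omega$, let $\Delta_S=(W_i-W_l)_{i,l\in S}$ and

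$$N_S=N(W_j|\Delta_S),\qquad V_S=V(W_j|\Delta_S),\qquad j\in S.$$

Changing $j$ shifts $W_j$ by a function of $\Delta_S$, so the choice is immaterial. We have

$$h(W_j|\Delta_S)=\sum_{i\in S}h(W_i)-h\big((W_i-W_j)_{i\in S\setminus\{j\}}\big).$$

The last entropy lies between $\sum_{i\in S\setminus\{j\}}h(W_i)$ and its Gaussian upper bound. Together with (2), this shows that $N_S$ and $V_S$ are positive and finite.

For $S\subseteq[M]$, we have $N_{S\cup\{0\}}=N(X|Y_S)$. If $j\in S$, then $Y_S$ is equivalent to $(Y_j,\Delta_S)$, and the chain rule gives

$$N(X|Y_S)=N_S\,\frac{N(X)}{N(Y_j|\Delta_S)}.\tag{3}$$

For Gaussian $X$, the last ratio lies between $\sigma_X^2/(\sigma_X^2+\sigma_{W_j}^2)$ and $1$. Thus $N_S$ is the limit of $N(X|Y_S)$ as the prior becomes flat.

### E. The Case of Gaussian Source and Noise

If every $W_i$, $i\in\Omega$, is centered Gaussian with variance $1/c_i$, then

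$$\frac1{N_S}=\frac1{V_S}=\sum_{i\in S}c_i,\qquad \mathsf Z(W_j|\Delta_\Omega)=\sqrt{N_\Omega}\sum_{i\in\Omega}c_iW_i.\tag{4}$$

Each index therefore has the same share of the precision as of the variance of the normal score. In the general case, we use the variance shares to define the numbers $c_i$.

## II. Main Results

The proof in [1] applies the maximum entropy bound $\mathsf{Var}(U)\ge N(U)$ to the posterior. We need the version of this bound for two variables. Part (a) below is a form of the inequalities in [13], [14].

**Lemma 1 (Covariance of monotone functions).** *Let $G$ be standard normal and let $Q_1,Q_2$ be nondecreasing. Suppose that $U_j=Q_j(G)$ has finite variance and finite differential entropy for $j=1,2$.*

*(a) We have $\mathsf{Cov}(U_1,U_2)\ge\sqrt{N(U_1)N(U_2)}$. If $U_2=G$, equality forces $Q_1$ to be affine.*

*(b) The function $g(u)=\mathsf{Cov}(U_1,\mathbf 1\{U_1>u\})$ satisfies $\mathsf E\log g(U_1)\ge h(U_1)-\log(2\pi e)$.*

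*Proof.* Let $F_j$ and $p_j$ be the distribution function and density of $U_j$. Since $U_j$ has a density, $F_j$ has derivative $p_j$ at $Q_j(s)$ for almost every $s$. Differentiating $F_j\circ Q_j=\Phi$ gives $p_j(Q_j)Q_j'=\phi$ almost everywhere. Hence

$$\mathsf E\log Q_j'(G)=h(U_j)-h(G)=\tfrac12\log N(U_j).\tag{5}$$

Let $k(s,t)=\Phi(\min(s,t))-\Phi(s)\Phi(t)\ge0$. Since

$$\int k(s,t)\,dt=\mathsf{Cov}(\mathbf 1\{G>s\},G)=\phi(s),$$

the kernel $k$ is a probability density with standard normal marginals. Hoeffding's covariance formula gives

$$\mathsf{Cov}(U_1,U_2)=\iint k\,dQ_1\,dQ_2\ge\iint k(s,t)Q_1'(s)Q_2'(t)\,ds\,dt.$$

Jensen's inequality and (5) prove (a). If $U_2=G$, equality requires that $dQ_1$ have no singular part and that $Q_1'$ be constant.

For (b), the same formula gives

$$g(Q_1(s))\ge\phi(s)\int\frac{k(s,t)}{\phi(s)}Q_1'(t)\,dt.$$

Take logarithms, apply Jensen's inequality, and average over $s$. This yields $\mathsf E\log g(U_1)\ge-h(G)+\mathsf E\log Q_1'(G)$, which is the claim. ∎

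The next lemma turns a mutual information into a correlation.

**Lemma 2 (Correlation of normal scores).** *Suppose that the law of $X$ given $A$ almost surely has no atoms, and that $I=I(X;B|A)<\infty$. Then*

$$\mathsf E\big[\mathsf Z(X|A)\,\mathsf Z(X|A,B)\big]\ge e^{-I}.\tag{6}$$

*If equality holds, then $\mathsf Z(X|A)-e^{-I}\mathsf Z(X|A,B)$ is almost surely a function of $(A,B)$.*

*Proof.* Since $I<\infty$, the law of $X$ given $(A,B)$ is absolutely continuous with respect to its law given $A$. So both $U=\mathsf Z(X|A)$ and $G=\mathsf Z(X|A,B)$ are defined.

The variable $U$ is independent of $A$ and, given $A$, equivalent to $X$. Therefore $I(U;A,B)=I$. Since $U$ is standard normal, $N(U|A,B)=e^{-2I}$.

Now condition on $(A,B)=(a,b)$. Then $G$ is standard normal and $U$ is a nondecreasing function of $G$. Let $\nu(a,b)$ be the entropy power of $U$ under this conditioning. Lemma 1(a) and Jensen's inequality give

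$$\mathsf E[UG]\ge\mathsf E\sqrt{\nu(A,B)}\ge\exp\big(\tfrac12\mathsf E\log\nu(A,B)\big)=e^{-I}.$$

Equality forces $U$ to be conditionally affine in $G$, with slope $\sqrt{\nu(A,B)}=e^{-I}$. ∎

We also use the following form of the standard variance drop argument [5], [15].

**Lemma 3 (Variance shares).** *Let $(\xi_i)$ be a finite family that is conditionally independent given $C$. Let $Z$ be a function of $(C,\xi)$ with $\mathsf EZ^2=1$. There are numbers $q_i\ge0$ with $\sum_iq_i=\mathsf E\,\mathsf{Var}(Z|C)$ such that*

$$(\mathsf E[ZZ'])^2\le\mathsf E\big[\mathsf E[Z|C,\xi_S]^2\big]\le1-\sum_{i\notin S}q_i\tag{7}$$

*for every $S$ and every function $Z'$ of $(C,\xi_S)$ with $\mathsf EZ'^2=1$.*

*Proof.* Given $C$, write the orthogonal Hoeffding decomposition $Z=\sum_BH_B$, for which $\mathsf E[Z|C,\xi_S]=\sum_{B\subseteq S}H_B$. Put

$$v_B=\mathsf EH_B^2,\qquad q_i=\sum_{B\ni i}\frac{v_B}{|B|}.$$

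Then $\sum_iq_i=1-v_\emptyset=\mathsf E\,\mathsf{Var}(Z|C)$. The first inequality in (7) is Cauchy–Schwarz. The second follows from

$$\sum_{B\not\subseteq S}v_B\ge\sum_{B\ne\emptyset}v_B\frac{|B\setminus S|}{|B|}=\sum_{i\notin S}q_i.\qquad∎$$

When $C$ is constant and $\mathsf EZ=0$, the right side of (7) equals $\sum_{i\in S}q_i$.

**Theorem 1 (Gaussian comparison).** *For model (1), there are $c_0,\dots,c_M>0$ such that*

$$\frac1{N_S}\le\sum_{i\in S}c_i\quad\text{for all nonempty }S\subseteq\Omega,\qquad\frac1{N_\Omega}=\sum_{i\in\Omega}c_i.\tag{8}$$

*Consequently, if $\beta_S\ge0$ and $\sum_{S\ni i}\beta_S\le1$ for every $i\in\Omega$, then*

$$\frac1{N_\Omega}\ge\sum_S\frac{\beta_S}{N_S}.\tag{9}$$

*The same statements hold for $V$ in place of $N$, with possibly different $c_i$.*

*Proof.* For $j\in S$, let $Z_S=\mathsf Z(W_j|\Delta_S)$. This is a function of $W_S$ alone. It does not depend on $j$, because a known shift does not change a normal score.

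Apply Lemma 3 to $Z=Z_\Omega$, with $\xi_i=W_i$ and $C$ constant. Since $e^{-2I(W_j;\Delta_\Omega|\Delta_S)}=N_\Omega/N_S$, Lemma 2 gives

$$\frac{N_\Omega}{N_S}\le(\mathsf E[Z_\Omega Z_S])^2\le\mathsf E\big[\mathsf E[Z_\Omega|W_S]^2\big]\le\sum_{i\in S}q_i,\tag{10}$$

where $\sum_{i\in\Omega}q_i=1$. Set $c_i=q_i/N_\Omega$. This proves (8), and taking singletons shows that $c_i>0$. Summing (8) with weights $\beta_S$ gives (9).

For $V$, let $s_S^2=\mathsf{Var}(W_j|\Delta_S)$ and use the standardized error

$$\widetilde Z_S=\frac{W_j-\mathsf E[W_j|\Delta_S]}{s_S}.$$

It is a function of $W_S$, does not depend on $j$, and has mean zero and variance one. Conditioning on $\Delta_\Omega$ and using Jensen's inequality,

$$\mathsf E[\widetilde Z_\Omega\widetilde Z_S]=\mathsf E[s_\Omega/s_S]\ge\sqrt{V_\Omega/V_S}.$$

The rest of the argument is unchanged. ∎

*Remark 1.* By (4), the right sides of (8) are the precisions of a Gaussian model. That model has the same posterior entropy as (1) when all the information is used. Its posterior entropy is no larger when any agents, or the prior, are discarded.

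## III. Further Properties of the Posterior Entropy Power

### A. Monotonicity in the Number of Agents

For i.i.d. noises distributed as $W$, define

$$J_M=\frac1{M\,N_{[M]}},\qquad K_M=\frac1{M\,V_{[M]}}.$$

These numbers depend only on $W$. In particular, $J_1=1/N(W)$ and $K_1=1/\sigma_W^2$.

**Theorem 2 (Monotonicity).** *Consider model (1) with i.i.d. noises.*

*(a) The sequences $J_M$ and $K_M$ are nondecreasing.*

*(b) For every $M\ge1$,*

$$\frac1{N(X|Y^M)}-\frac1{N(X|Y^{M-1})}\ge J_M,\qquad\frac1{V(X|Y^M)}-\frac1{V(X|Y^{M-1})}\ge K_M.\tag{11}$$

*(c) Both sequences converge to $J(W)\in(0,\infty]$.*

*(d) If $J_M=J_{M+1}$ for some $M$, then $W$ is Gaussian.*

*Proof.* Apply (9) to $M+1$ independent copies of $W$, giving weight $1/M$ to each subset of size $M$. The result is

$$\frac1{N_{[M+1]}}\ge\frac{M+1}{M\,N_{[M]}},$$

which is (a). The same weights on $\Omega$ give

$$\frac1{N(X|Y^M)}\ge\frac1M\left(\frac M{N(X|Y^{M-1})}+\frac1{N_{[M]}}\right),$$

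which is (b). The proofs for $V$ are identical. Parts (c) and (d) are proved in Appendices A and B. ∎

For $M=1$, the first inequality in (11) is the EPI. The comparison of $J_1$ with $\lim J_M$ is Stam's inequality $N(W)J(W)\ge1$. Equality holds in (11) when source and noise are Gaussian.

### B. Examples

Let $W$ be the logarithm of a unit exponential variable, and let $\Gamma_a$ denote a Gamma variable of shape $a$ and unit rate. A sum of i.i.d. exponentials is independent of their ratios, so $N_{[M]}=N(\log\Gamma_M)$. The first three values of $J_M$ are approximately $0.729$, $0.849$ and $0.896$, and $J(W)=1$.

If $W$ is uniform on $[0,1]$, the flat-prior posterior is uniform on an interval of length $1-\max_iW_i+\min_iW_i$. This gives

$$J_M=\frac{2\pi e}{M}\exp\Big(2\sum_{k=2}^M\frac1k\Big).$$

Here the increment guaranteed by (11) grows linearly in $M$, while the one given by the EPI is constant.

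### C. Comparison with the Inequalities for Sums

The same lemmas recover the inequalities of [4], [5]. Let $T_S=\sum_{i\in S}W_i$, and let $Z$ be the unconditional normal score of $T_\Omega$. The score $\mathsf Z(T_\Omega|W_{\Omega\setminus S})$ equals the unconditional score of $T_S$, so it is a function of $W_S$. Also, $I(T_\Omega;W_{\Omega\setminus S})=h(T_\Omega)-h(T_S)$. Lemmas 2 and 3 therefore give

$$\frac{N(T_S)}{N(T_\Omega)}\le\sum_{i\in S}q_i,\qquad\text{and hence}\qquad N(T_\Omega)\ge\sum_S\beta_SN(T_S).\tag{12}$$

In (12), an index is removed by revealing its noise. In (9), it is removed by discarding its observation.

## IV. Applications

### A. Prediction in Location Families

Let $Y_i=\theta+W_i$, where $\theta\in\mathbb R$ is unknown and the noises are i.i.d. with a known law. The minimax risk of predicting the next observation is

$$r_n(W)=\inf_{\widehat P}\ \sup_\theta\ \mathsf E_\theta\,D\big(P_{\theta+W}\,\|\,\widehat P(\cdot|Y^n)\big).$$

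**Theorem 3 (The smallest prediction risk).** *If $W$ has finite variance and finite differential entropy, then for every $n\ge1$,*

$$r_n(W)\ge\frac12\log\Big(1+\frac1n\Big),\tag{13}$$

*with equality if and only if $W$ is Gaussian.*

*Proof.* Give $\theta$ a Gaussian prior and call it $X$. The Bayes risk is

$$I(X;Y_{n+1}|Y^n)=h(X|Y^n)-h(X|Y^{n+1}),$$

and it is at most $r_n(W)$. Letting $\sigma_X\to\infty$ in (3) gives

$$r_n(W)\ge\frac12\log\frac{N_{[n]}}{N_{[n+1]}}=\frac12\log\Big(1+\frac1n\Big)+\frac12\log\frac{J_{n+1}}{J_n}.$$

Theorem 2 proves (13), strictly for non-Gaussian $W$. For Gaussian $W$, the predictor $\mathcal N\big(Y(n),(1+1/n)\sigma_W^2\big)$ attains the bound. ∎

### B. The Information Held by a Group of Agents

**Corollary 1.** *For model (1) with i.i.d. noises, every $S\subseteq[M]$, and $S^c=[M]\setminus S$,*

$$I(X;Y_S|Y_{S^c})\ge-\frac12\log\left(1-\frac{|S|}M\,\frac{N(X)}{N(Y(M))}\right).\tag{14}$$

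*Equality holds when source and noise are Gaussian.*

*Proof.* By symmetry, $q_1=\dots=q_M$ in (10). Given $\Delta_{[M]}$, the variables $Y_1$ and $Y(M)$ differ by a known shift. So (10) and (3) give

$$Mq_1\ge\frac{N_\Omega}{N_{[M]}}=\frac{N(X)}{N(Y(M)|\Delta_{[M]})}\ge\frac{N(X)}{N(Y(M))}.$$

Applying (10) to $\Omega\setminus S$ gives $e^{-2I(X;Y_S|Y_{S^c})}\le1-|S|q_1$. The equality case follows from (4). ∎

Suppose that the agents separately encode memoryless observations, each to be reproduced with mean-square error $\delta$. The conditional Shannon lower bound gives

$$\sum_{i\in S}R_i\ge\frac{|S|}2\log\frac{N(W)}\delta+I(X;Y_S|Y_{S^c}).$$

With (14), this becomes an outer bound involving only three scalar entropy powers.

### C. The Conditional Mean under Non-Gaussian Noise

The main bound of [1] reads $N(\mathsf E[X|Y])\,N(Y)\ge N(X)^2$. The example in Section I shows that it fails for uniform noise. The following weaker form holds in general.

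**Proposition 1.** *For model (1) with $M=1$, we have $\mathsf{Var}(\mathsf E[X|Y])\,N(Y)\ge N(X)^2$.*

*Proof.* Let $Z$ be the unconditional normal score of $Y$. Then $N(Z|W)=e^{-2I(Y;W)}=N(X)/N(Y)$. Given $W$, both $X$ and $Z$ are nondecreasing functions of the normal score of $X$. By Lemma 1(a) and Jensen's inequality,

$$\mathsf{Cov}(\mathsf E[X|Y],Z)=\mathsf{Cov}(X,Z)=\mathsf E\,\mathsf{Cov}(X,Z|W)\ge\frac{N(X)}{\sqrt{N(Y)}}.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

## V. Extension to Exponential Families

### A. General Observation Channels

Part of the argument does not use additive noise.

**Proposition 2.** *Let $X$ be a real random variable without atoms. Let $Y_1,\dots,Y_M$ be conditionally independent given $X$, with $I(X;Y^M)<\infty$. With $Z=\mathsf Z(X|Y^M)$,*

$$\sum_{i=1}^M\Big(1-e^{-2I(X;Y_i|Y_{-i})}\Big)\ge\mathsf E\,\mathsf{Var}(Z|X)\ge e^{-2I(Z;X)}.\tag{15}$$

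*Proof.* Apply Lemma 3 with $C=X$, $\xi_i=Y_i$ and $Z'=\mathsf Z(X|Y_{-i})$. Together with Lemma 2, it gives $e^{-2I(X;Y_i|Y_{-i})}\le1-q_i$. Summing over $i$ proves the first inequality. The second follows from (2), because $N(Z|X)=e^{-2I(Z;X)}$. ∎

### B. Natural Exponential Family Setup

Given $X=x$, let the $Y_i$ be independent with Lebesgue densities

$$e^{xy-A_i(x)}p_i(y).\tag{16}$$

Assume that $X$ and the $Y_i$ have finite variance, and that $h(X)$ and each $h(Y_i|X)$ are finite. The sum $T=\sum_iY_i$ is sufficient. Both $h(T|X)$ and $h(X|T)$ are then finite.

**Theorem 4 (An EPI for exponential families).** *Under these assumptions,*

$$\sum_{i=1}^M\left(\frac1{N(X|Y^M)}-\frac1{N(X|Y_{-i})}\right)\ge N(T|X).\tag{17}$$

*If the channels are identical, with $A_i=A$, then*

$$\frac1{N(X|Y^M)}-\frac1{N(X|Y^{M-1})}\ge\frac{N(T|X)}M.\tag{18}$$

*The right side of (18) is nondecreasing in $M$ and converges to $\exp\mathsf E\log A''(X)$.*

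*Proof.* We bound the last term of (15) by the change of variables used in [1], applied to the posterior distribution function.

The posterior density given $T=t$ is proportional to $e^{xt}w(x)$, where $w=p_X\exp(-\sum_iA_i)$. Its normalizing constant is finite on an interval of values of $t$. Since $T$ has a density, it lies almost surely in the interior of that interval. There, the posterior has all moments, and differentiation under the integral gives

$$\frac{\partial}{\partial t}F(x|t)=-g_t(x),\qquad g_t(x)=\mathsf{Cov}\big(X,\mathbf 1\{X>x\}\,\big|\,T=t\big).$$

Moreover, $g_T(X)>0$ almost surely. Given $X$, the variable $U=F(X|T)=\Phi(Z)$ is therefore a smooth, strictly monotone function of $T$. Since $U$ is uniform on $[0,1]$,

$$-I(Z;X)=h(U|X)=h(T|X)+\mathsf E\log g_T(X).$$

Lemma 1(b), applied to each posterior, gives $\mathsf E\log g_T(X)\ge h(X|T)-\log(2\pi e)$. Hence

$$e^{-2I(Z;X)}\ge N(T|X)\,N(X|T).\tag{19}$$

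Insert (19) in (15) and divide by $N(X|T)=N(X|Y^M)$. This proves (17), and (18) follows by symmetry.

Almost surely, $X$ lies in the interior of the domain of $A$, where $\mathsf{Var}(Y_1|X=x)=A''(x)<\infty$. By (12) and the entropic central limit theorem [18], $N(T|X=x)/M$ increases to $A''(x)$ for almost every $x$. Monotone convergence of the logarithms proves the last assertion. ∎

*Remark 2.* For one observation, (17) reads

$$I(X;Y)\ge\tfrac12\log\big(1+N(X)\,N(Y|X)\big).$$

Equality holds in (17) for a Gaussian source and Gaussian channels. Under the regularity conditions of [10], $1/N(X|Y^M)$ is asymptotic to $M\exp\mathsf E\log A''(X)$. In those models, the limiting constant in (18) cannot be improved.

### C. Example: Gamma Distribution

Let $Y_i$ be Gamma with shape $\alpha$ and rate $X>0$, as in [1]. The variables $-Y_i$ follow (16). Under the finiteness assumptions above, (18) becomes

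$$\frac1{N(X|Y^M)}-\frac1{N(X|Y^{M-1})}\ge\frac{N(\Gamma_{M\alpha})}M\,e^{-2\mathsf E\log X}.$$

The right side increases to $\alpha\,e^{-2\mathsf E\log X}$.

## VI. Extension to the Vector Case

For vectors in $\mathbb R^d$, put $N=e^{2h/d}/(2\pi e)$, and read $xy$ in (16) as an inner product. We keep the assumptions of finite second moments and finite entropies.

**Theorem 5 (Vector inequalities).** *Inequalities (8), (9), (17) and (18), the first inequality in (11), and the monotonicity of $J_M$ hold in $\mathbb R^d$. Inequality (13) holds with $d/2$ in place of $1/2$.*

*Proof.* For additive noise and $k=1,\dots,d$, let

$$Z_S^k=\mathsf Z(W_{j,k}\,|\,\Delta_S,W_{j,<k}),\qquad\kappa_S^k=I(W_{j,k};\Delta_\Omega\,|\,\Delta_S,W_{j,<k}).$$

As before, $Z_S^k$ is a function of $W_S$ that does not depend on $j\in S$. Lemmas 2 and 3 give $e^{-2\kappa_S^k}\le\sum_{i\in S}q_i^k$, with $\sum_{i\in\Omega}q_i^k=1$. By the chain rule and the arithmetic–geometric mean inequality,

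$$\frac{N_\Omega}{N_S}=\exp\Big(-\frac2d\sum_k\kappa_S^k\Big)\le\sum_{i\in S}\frac1d\sum_kq_i^k.$$

This proves (8). The other claims for additive noise follow as in the scalar case.

For exponential families, let

$$Z^k=\mathsf Z(X_k|Y^M,X_{<k}),\qquad\kappa_i^k=I(X_k;Y_i|Y_{-i},X_{<k}).$$

The law of $X_k$ given $(T,X_{<k})$ does not depend on $T_{<k}$, and it depends on $T_k$ through the factor $e^{x_kT_k}$. We can therefore repeat the proof of (19), changing variables from $T_k$ to $\Phi(Z^k)$ with $(X,T_{>k})$ fixed. Together with Lemmas 2 and 3 for $C=X$, this gives

$$\sum_i\big(1-e^{-2\kappa_i^k}\big)\ge\mathsf E\,\mathsf{Var}(Z^k|X)\ge N(Z^k|X,T_{>k})\ge N(T_k|X,T_{>k})\,N(X_k|T,X_{<k}).$$

Average over $k$ and apply the arithmetic–geometric mean inequality at both ends. The chain rules for $X$ and $T$, taken in opposite orders, yield

$$\sum_i\left(1-\frac{N(X|Y^M)}{N(X|Y_{-i})}\right)\ge N(T|X)\,N(X|T).$$

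This is (17), and (18) follows by symmetry. ∎

Successive normal scores are invariant under every increasing triangular map. This extends the prediction bound beyond translations.

Let $\mathbb G$ be $\mathbb R^d$ with a measurable group law. Suppose that, for each $g$, the $k$-th coordinate of $gx$ depends only on $x_1,\dots,x_k$ and is strictly increasing in $x_k$. Let $\mathbb G$ act measurably on the observation space. The observations are $Y_i=\theta\xi_i$, where $\theta\in\mathbb G$ and the $\xi_i$ are i.i.d.

Fix $n$. Assume that a measurable $\mathbb G$-valued statistic $t$ satisfies $t(gy^n)=g\,t(y^n)$ on an invariant set of full probability. Put $X=t(\xi^n)^{-1}$ and $\Delta=(X\xi_i)_{i\le n}$, and assume that $X$ has a conditional density given $\Delta$.

**Theorem 6 (Equivariant prediction).** *Under these assumptions, every predictor satisfying $\widehat P(gB|gy^n)=\widehat P(B|y^n)$ has relative entropy risk at least $\frac d2\log(1+1/n)$.*

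*Proof.* By equivariance, the risk does not depend on $\theta$. Transforming the observations by $X$ shows that it equals

$$\mathsf E\,D\big(P_{X\xi_{n+1}|X,\Delta}\,\|\,\widehat P(\cdot|\Delta)\big)\ge I(X;X\xi_{n+1}|\Delta)=\sum_{k=1}^d\kappa_k,$$

where $\kappa_k=I(X_k;X\xi_{n+1}|\Delta,X_{<k})$. We may assume that the sum is finite.

For each $i\le n+1$, define $X^i$ and $\Delta^i$ from the sample $\xi_{-i}$ in the same way. Let $E^i=(X^i\xi_j)_{j\le n+1}$. Equivariance of $t$ gives

$$X^l=t(E^i_{-l})^{-1}X^i,\qquad E^l=t(E^i_{-l})^{-1}E^i.$$

Thus the $E^i$ determine one another. Given them, the $X^i$ differ by known increasing triangular maps. Hence $Z^k=\mathsf Z(X_k^i|E^i,X^i_{<k})$ does not depend on $i$.

The score $\mathsf Z(X_k^i|\Delta^i,X^i_{<k})$ is a function of $\xi_{-i}$. By Lemma 2 and exchangeability, its correlation with $Z^k$ is at least $e^{-\kappa_k}$. Summing (7) over $i$ gives $(n+1)e^{-2\kappa_k}\le n$ for every $k$. ∎

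*Remark 3.* Theorem 6 covers the regression model $Y_i=a_i^{\mathsf T}\beta+\sigma W_i$ with unknown $\beta\in\mathbb R^p$ and $\sigma>0$, for $n\ge p+1$. The observed covariates are i.i.d., and any $p$ of them are almost surely linearly independent. The noise is i.i.d., independent of the covariates, and may have any density.

To see this, use the coordinates $(\log\sigma,\beta)$ and the law $(\sigma,\beta)(\sigma',\beta')=(\sigma\sigma',\beta+\sigma\beta')$. Let $t$ consist of the residual norm and the least-squares estimate. Polar coordinates for the residual give the required conditional density. The bound holds with $d=p+1$, although we do not claim that it is attained in this model.

## Appendix A: Proof of Theorem 2(c)

By (2), $K_M\le J_M$. It suffices to show that $J_M\le J(W)$ and $\liminf K_M\ge J(W)$. Both arguments are classical; compare [2], [9].

For the first, assume $J(W)<\infty$, and let $p$ be the density of $W$. The conditional density of $W_1$ given $\Delta_{[M]}$ has logarithmic derivative $\sum_i(p'/p)(W_i)$. Its Fisher information therefore has mean $MJ(W)$. Stam's inequality for each conditional density, followed by Jensen's inequality, gives $N_{[M]}\ge1/(MJ(W))$.

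For the second, take $\mathsf EW=0$. We use the formula [19, Theorem 4.2]

$$J(W)=\sup\left\{\frac{(\mathsf E\psi'(W))^2}{\mathsf E\psi(W)^2}:\ \psi\in C_c^1(\mathbb R),\ \mathsf E\psi(W)^2>0\right\},$$

which includes the case $J(W)=\infty$.

Fix $\varepsilon\in(0,1)$ and such a $\psi$ with $a=\mathsf E\psi'(W)>0$. Put $b=\mathsf E\psi(W)^2$ and $\mu(t)=\mathsf E\psi(W+t)$. Choose $\eta>0$ so that

$$\mu'(t)\ge(1-\varepsilon)a,\qquad\mathsf E\psi(W+t)^2\le(1+\varepsilon)b\qquad\text{for }|t|\le\eta.$$

Let $R$ be the average of the first $\lceil\varepsilon M\rceil$ noises. Let $B$ be the average of $\psi(W_i-R)$ over the remaining $L$ indices. Project $B$ onto $\mu([-\eta,\eta])$, and let $\tau\in[-\eta,\eta]$ be the preimage of the result.

The variable $W_1-R-\tau$ is a function of $\Delta_{[M]}$. By (2),

$$V_{[M]}\le\mathsf E(R+\tau)^2.$$

Given $R$, the mean of $B$ is $\mu(-R)$. If $|R|\le\eta$, then $|R+\tau|\le|B-\mu(-R)|/((1-\varepsilon)a)$. Otherwise $|R+\tau|\le2|R|$. Therefore

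$$V_{[M]}\le\frac{(1+\varepsilon)b}{L(1-\varepsilon)^2a^2}+4\,\mathsf E\big[R^2\mathbf 1\{|R|>\eta\}\big].$$

The variables $MR^2$ are uniformly integrable, by the central limit theorem and convergence of their means. So the last term is $o(1/M)$. Multiply by $M$, let $M\to\infty$ and then $\varepsilon\to0$, and optimize over $\psi$. ∎

## Appendix B: Proof of Theorem 2(d)

Put $n=M+1$, $\rho=\sqrt{M/n}$, $\Delta=\Delta_{[n]}$ and $Z=Z_{[n]}$. Apply (10) to $W_1,\dots,W_n$ and $S_i=[n]\setminus\{i\}$. By symmetry, all variance shares equal $1/n$. If $J_M=J_n$, both ends of (10) equal $\rho^2$, so its three inequalities are equalities.

- The last equality forces every Hoeffding component of order at least two to vanish. By symmetry, $Z=\sum_if(W_i)$ for one centered function $f$.
- The middle equality gives $Z-f(W_i)=\rho Z_{S_i}$.
- The first equality shows, by Lemma 2, that $Z_{S_i}-\rho Z$ is a function of $\Delta$.

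It follows that $f(W_1)-Z/n=\rho(\rho Z-Z_{S_1})$ is a function of $\Delta$. Given $\Delta$, the variable $f(W_1)$ is thus Gaussian with variance $1/n^2$. Unconditionally it is Gaussian with variance $1/n$, because $n$ independent copies sum to a standard normal variable. Hence

$$I(f(W_1);\Delta)=\tfrac12\log n.\tag{20}$$

We next show that $f(W_1)$ determines $W_1$. Let $W_1'$ be a conditionally independent copy of $W_1$ given $\Delta$. Given $\Delta$, the variable $f(W_1)$ is nondecreasing in $W_1$ and has no atoms. Therefore

$$\big(f(W_1)-f(W_1')\big)(W_1-W_1')>0\quad\text{almost surely}.\tag{21}$$

The density of $(W_1,W_1')$ at $(w_1,w_1+t)$ is

$$\int\frac{\prod_{i=1}^np(w_i)\,p(w_i+t)}{\int\prod_{i=1}^np(w_i+u)\,du}\,dw_2\cdots dw_n.$$

Up to a null set, this is positive whenever $p(w_1)p(w_1+t)>0$ and $\int p(w)p(w+t)\,dw>0$. Both conditions hold almost surely for two independent copies of $W$, since the last integral is the density of their difference. So (21) also holds for independent copies.

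Consequently $F_W(W_1)=\Phi(\sqrt n\,f(W_1))$ almost surely, and $f(W_1)$ determines $W_1$. By (20), $I(W_1;\Delta)=\frac12\log n$, which says that $J_n=J_1$. Monotonicity gives $J_2=J_1$, that is, $N(W_1-W_2)=2N(W)$. Equality in the EPI for variables with finite variance and entropy forces them to be Gaussian [3]. ∎
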